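\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathfrak e}
\newcommand{\err}{\operatorname{err}}

\title{\textsc{The small-parallax recovery threshold of a multi-image Quarck model, and its attainment in polynomial time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ independent random points of $[0,1]^d$ which move along straight lines, with i.i.d.\ velocities of a fixed scale $\eps$, and are seen without labels in $k\ge3$ images with Gaussian noise of size $\sigma_n$. The density of the positions is known and continuous; that of the velocities is known, bounded and compactly supported. We prove that the limit of $n^{k-1}\eps^d\sigma_n^{d(k-2)}$ has a critical value. Below it, for every $\eps$, a polynomial-time algorithm makes of order $n^2\sigma_n^d$ errors, with the optimal constant; for three images, half its error count converges to an explicit Poisson law. Above it, for small $\eps$, every estimator misidentifies a positive expected fraction of the points. For uniform positions and all but countably many noise levels, the optimal fraction is also attained in polynomial time, in the limit $n\to\infty$ and then $\eps\to0$. In this limit the geometric problem thus has no statistical--computational gap, although one is conjectured for its mean-field version.
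\end{abstract}

\section{Introduction and model definition}

\paragraph{Satellite data acquisition.}
D'Achille, Levillain, Moyal and Schlather \cite{DLMS} ask when $n$ indistinguishable objects can be identified across two satellite images. In their one-dimensional \emph{Quarck model}, each object is shifted by an independent amount $\eps Z_i$. They show that sorting makes a Poisson number of swaps when $\eps$ is of order $n^{-2}$.

The shift is a parallax, however. It is set by the relief and the orbit, and does not shrink when more objects are marked. On the other hand it is persistent: a third image shows the same object shifted by a known multiple of the same $Z_i$. We determine how far this allows objects to be identified when $\eps$ stays fixed, so that each object may overtake order $n$ others between two images.

\paragraph{Particle tracking and the multi-index assignment problem.}
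The statistical study of tracking as an assignment problem goes back to \cite{CKKVZ}. For two images in fixed dimension $d$, under regularity assumptions, the optimal number of errors is of order $\min(n^2\eps^d,n)$ \cite{KNW,SO}. Local approximations of the two-image posterior are studied in \cite{FWY}, and several noisy copies of a high-dimensional cloud in \cite{WYFM}.

With $k\ge3$ images and inertia, one has to solve a $k$-index assignment problem, which is NP-hard in the worst case. Its typical instances have been studied in a mean-field model, where the false trajectories form an Erd\H os--R\'enyi hypergraph. There, Adomaityte--Toshniwal--Sicuro--Zdeborov\'a \cite{ATSZ} predict a \emph{hard phase}, in which recovery is possible but efficient algorithms fail. Villani--Yang \cite{VY} prove that the unweighted model is recoverable up to an average degree close to $e^{k-1}$. Their efficient algorithms reach a degree of order $k$, and they conjecture that no efficient algorithm reaches the threshold.

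We show that the hard phase disappears in the geometric problem with small parallax. Objects are easier to identify near the border of the scene, and this advantage spreads inwards. The mechanism is the \emph{threshold saturation} of spatially coupled codes \cite{KRU,YJNP,KYMP}. In coding the coupling is designed; here the geometry supplies it. The proofs just cited use area theorems or potential functions. We instead combine the sliding method of Berestycki--Nirenberg \cite{BN} with the surface-to-volume information bound of El Alaoui--Montanari \cite{EM}. The theorem of \cite{EM} concerns amenable graphs and does not apply directly, since our local limit is a branching tree. A geometric sparsity estimate then takes us from a small fraction of errors down to the Poissonian level.

\paragraph{Model.}
Fix $d\ge1$, $k\ge3$ and times $0=\tau_1<\dots<\tau_k$. Throughout, $f_B$ is a continuous probability density on $[0,1]^d$, and $g$ is a bounded, compactly supported probability density on $\R^d$.

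\begin{defn}[Multi-image Quarck model]
Let $B_i\sim f_B$, $Z_i\sim g$ and $\Xi_{i,t}\sim\mathcal N(0,I_d)$ be independent, for $i\le n$ and $t\le k$. For $\eps,\sigma>0$ set
\[Y_{i,t}=B_i+\eps\tau_tZ_i+\sigma\,\Xi_{i,t}.\]
The $t$-th \emph{image} is the unordered set $\{Y_{1,t},\dots,Y_{n,t}\}$. A \emph{tuple} consists of one point from each image. The tuples $(Y_{i,1},\dots,Y_{i,k})$ are the \emph{tracks}, or true tuples.
\end{defn}

For $d=1$ and $\sigma=0$, the first two images form the model of \cite{DLMS}. For $d=2,3$ the model describes particles with constant velocities. Only the images are observed, and all parameters are known. Algorithms use real arithmetic and may evaluate and sample the densities involved.

\section{Sharp threshold and Poissonian limit for the error count}

\begin{defn}[Error count]
An estimator proposes at most one tuple through each point of the first image. Its \emph{error count} $V_n$ is the number of tracks that it does not propose.
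\end{defn}

Put $D=d(k-2)$ and $J=\big(\sum_{t<t'}(\tau_{t'}-\tau_t)^2\big)^{d/2}$.

\begin{defn}
The model is \emph{at the critical scale}, with parameter $\alpha>0$, if $\eps$ is fixed and $\sigma=\sigma_n$ satisfies $Jn^{k-1}\eps^d\sigma_n^D\to\alpha$ as $n\to\infty$.
\end{defn}

Let $u_1,\dots,u_k\in\R^{k-2}$ be the rows of a matrix whose columns are an orthonormal basis of the orthogonal complement of $(1,\dots,1)$ and $(\tau_1,\dots,\tau_k)$. They are nonzero because $k\ge3$. Let $f_t$ be the density of $B_1+\eps\tau_tZ_1$, let $\omega_d$ be the volume of the unit ball, and set
\[\mathfrak c_\eps=\frac{\omega_d}2\,\E\big[|\Xi_{1,1}-\Xi_{2,1}|^d\big]\sum_{t=1}^k\frac{\|f_t\|_2^2}{(2|u_t|)^d}.\]

\begin{theorem}[Sharp threshold and Poissonian limit]\label{thm:main}
There is $\alpha_c\in(0,\infty)$, independent of $f_B$ and $\eps$, such that the following holds at the critical scale.
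\begin{enumerate}
\item[(i)] If $\alpha\|f_B\|_\infty^{k-1}<\alpha_c$, then for every $\eps>0$ there is a randomized polynomial-time estimator with
\[\frac{V_n}2\xrightarrow{\ \mathcal D\ }{\rm Poiss}\Big(\frac{\alpha\,\mathfrak c_\eps}{J\eps^d}\Big)\quad\text{if }k=3,\qquad
\frac{V_n}{n^2\sigma_n^d}\xrightarrow{\ \P\ }2\mathfrak c_\eps\quad\text{if }k\ge4.\]
Every estimator satisfies $\E V_n\ge(2\mathfrak c_\eps-o(1))n^2\sigma_n^d$. For $k=3$, no estimator has a larger limiting probability that $V_n=0$.
\item[(ii)] If $\alpha\|f_B\|_\infty^{k-1}>\alpha_c$, there is $c>0$ such that, for all sufficiently small $\eps$, every estimator satisfies $\liminf_n\E V_n/n\ge c$.
\end{enumerate}
\end{theorem}

The threshold, and the optimal error above it, are given by a distributional recursion. A \emph{shape} is a pair $a=(z,\xi)\in\R^d\times\R^D$. Let $p(a)=g(z)\psi(\xi)$, where $\psi$ is the standard Gaussian density. A \emph{window} is a product $\Gamma=Q\times K$ of a cube $Q\subset\R^d$ and a closed ball $K$ of shapes; the formulas below also make sense for $Q=\R^d$. For a \emph{site} $x=(t,y)\in\{1,\dots,k\}\times\R^d$, put
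\[K_x=\{a\in K:\ y-(1+\tau_t)z\in Q\},\qquad m_x=1-\int_{K_x}p\ \ge\ m:=1-\int_Kp>0.\]
A \emph{profile} is a measurable family $\mu=(\mu_x)$ of laws on $[0,\infty)$ with means at most $1$. The profiles concentrated at $0$ and at $1$ are written $\mathbf 0$ and $\mathbf 1$. Given $\mu$ and $x=(t,y)$, let $a$ run over a Poisson process of intensity $\alpha\,da$ on $K_x$, and set
\begin{equation}\label{eq:L}
L_a=\frac{p(a)}\alpha\prod_{t'\ne t}X_{a,t'},\qquad L=m_x+\sum_aL_a,
\end{equation}
with independent $X_{a,t'}\sim\mu_{(t',\,y+(\tau_{t'}-\tau_t)z)}$. Then $\E L\le1$. Define a new profile and an error by
\[\int\varphi\,d(T_\Gamma\mu)_x=\E[L\varphi(1/L)]+(1-\E L)\varphi(0),\qquad \err_\Gamma(\mu,x)=\E\big[L-\max_aL_a\big],\]
with $\max\emptyset=0$. Finally, taking the infimum over windows and over $y\in\R^d$, let
\[\ee(\alpha)=\inf_{\Gamma,y}\ \lim_{r\to\infty}\err_\Gamma\big(T^r_\Gamma\mathbf 0,(1,y)\big),\qquad \alpha_c=\sup\{\alpha:\ee(\alpha)=0\}.\]
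Lemma \ref{lem:mono} shows that the limit exists and that $\ee$ is nondecreasing.

\begin{theorem}[Optimal fraction of errors]\label{thm:opt}
Let $f_B\equiv1$ and let $\alpha$ be a continuity point of $\ee$. At the critical scale,
\[\lim_{\eps\to0}\ \liminf_{n\to\infty}\ \inf_{\rm estimators}\E V_n/n=\ee(\alpha).\]
For all $\eps,\eta>0$, a randomized polynomial-time estimator has $\limsup_n\E V_n/n\le\ee(\alpha)+\eta$.
\end{theorem}

Write $h(p)=-\int p\log p$ and $h_\beta(p)=\frac1{1-\beta}\log\int p^\beta$.

\begin{prop}[Location of the threshold]\label{prop:loc}
For every real $j\in[1,k-1]$,
\[k-1-j-h_{j/(j+1)}(p)\ \le\ \log\alpha_c\ \le\ k-1-h(p).\]
For fixed $d$ and $g$, this gives $\log\alpha_c=k-h(p)+O(\sqrt k)$. In contrast, there is $C=C(d,g)$ such that, if $\log\alpha\ge C\sqrt{k\log k}-h(p)$, then $\err_{\R^d\times K}(T_{\R^d\times K}^r\mathbf 1,x)\ge1-1/k$ for all $r$, $K$ and $x$.
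\end{prop}

The last quantity is the limiting error of belief propagation, with any fixed number of rounds, in a scene without a border. Using the border therefore gains a factor at least $e^{k-o(k)}$ in $\alpha$.

Theorems \ref{thm:opt} and \ref{thm:main}(ii) are proved in Section \ref{sec:crit}, Theorem \ref{thm:main}(i) in Section \ref{sec:poisson}, and Proposition \ref{prop:loc}, which gives $0<\alpha_c<\infty$, in Section \ref{sec:loc}.

\section{Preliminary results}

We use the Mecke formula, the Harris inequality and the Russo-type derivative formula for Poisson processes \cite[Chapters 4, 19, 20]{LP}. ``W.h.p.'' means with probability tending to $1$.

\subsection{On the local structure of the problem}

Except in Section \ref{sec:poisson}, we dilate space by $1/\eps$ and put $\delta=\sigma/\eps$. A tuple $(y_1,\dots,y_k)$ can be written uniquely as
\[y_t=b+(1+\tau_t)z+\delta\sum_{j=1}^{k-2}u_{t,j}\xi_j,\qquad b,z,\xi_j\in\R^d.\]
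We call $b$ its location and $a=(z,\xi)$ its shape. The offset makes every coefficient of $z$ nonzero, which Lemma \ref{lem:cont} needs. For each $t$, Lebesgue measure on tuples equals $J\delta^Ddb\,da=J\delta^Ddy_t\,da$. We use three Poisson models.
\begin{itemize}
\item In $\mathsf S$, the $B_i$ form a Poisson process of intensity $N$ on $\R^d$. The tracks then have intensity $N\,db\,p_\delta(a)\,da$, where $p_\delta=g_\delta\otimes\psi$ and $g_\delta$ is $g$ convolved with a centred Gaussian of scale proportional to $\delta$. So $p_\delta\to p$ boundedly, almost everywhere and in $L^1$ as $\delta\to0$.
\item In $\mathsf A_\Gamma$, only the tracks of $\mathsf S$ with $(b,a)\in\Gamma$ are present.
\item In $\mathsf W_\Gamma$, we add \emph{singles} to $\mathsf A_\Gamma$. Those of image $t$ are the image-$t$ points of the tracks outside $\Gamma$ in an independent copy of $\mathsf S$, with one copy for each $t$.
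\end{itemize}
A \emph{block} is a track or a single. A single inherits the shape of the track it came from. In both $\mathsf S$ and $\mathsf W_\Gamma$, blocks through the site $(t,y)$ have intensity $N\,dy\,p_\delta(a)\,da$.

A \emph{candidate} is a tuple with $(b,a)\in\Gamma$; in $\mathsf S$ we take $\Gamma=\R^d\times K$. Every true candidate is declared an \emph{edge}, and every false one is declared an edge independently with probability $\varpi$. Points and edges are observed. We take $\varpi=1$ except in Section \ref{sec:loc}. We work in the regime
\begin{equation}\label{eq:reg}
N\to\infty,\qquad\delta\to0,\qquad\alpha_N:=\varpi JN^{k-1}\delta^D\to\alpha.
\end{equation}

The limiting object is a hypertree whose vertices have a site and a state, \emph{free} or \emph{taken}. The root is free. A vertex at $x=(t,y)$ has false child edges whose shapes form a Poisson process of intensity $\alpha\,da$ on $K_x$. A free vertex also draws a shape from $p$, and has a true child edge of this shape if it lies in $K_x$. An edge of shape $a$ brings children at the sites $(t',y+(\tau_{t'}-\tau_t)z)$, $t'\neq t$. They are taken if the edge is true, and free otherwise.

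The depth-$r$ neighbourhood of a root consists of the edges containing an \emph{interior} vertex, that is, a vertex at distance less than $r$ from the root.

\begin{lem}\label{lem:local}
Assume \eqref{eq:reg}, in $\mathsf S$ or $\mathsf W_\Gamma$. For almost every $y$, the Palm law of the depth-$r$ neighbourhood of a point at $(1,y)$, with the shapes and truth values of its edges, converges in total variation to that of the tree. For almost every pair of positions, the two neighbourhoods converge to independent trees.
\end{lem}

\begin{proof}
Record also the shape $a_v$ of the block of each free vertex $v$, and order the $n_v$ false child edges of each interior vertex at random. For a given combinatorial type, the tree has the following density in the shapes, where $K_v$ is $K_x$ at the site of $v$:
\[\prod_{v\text{ interior}}\frac{\alpha^{n_v}e^{-\alpha|K_v|}}{n_v!}\prod_{v\text{ free}}p(a_v).\]
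By the Mecke formula, the finite model has the same expression, with $\alpha_N$ and $p_\delta$, and with the product of exponentials replaced by a probability $P_0$. This is the probability that no further edge contains an interior vertex when the specified blocks are planted in an independent copy of the model. By Scheff\'e's argument, it suffices to prove $\liminf P_0\ge\exp(-\alpha\sum_v|K_v|)$ for almost all shapes and root positions.

\emph{Planted points form no further candidate.} The specified false edges and the planted tracks form a hyperforest. Any other tuple of planted points contains three points which lie in no common hyperedge. Either these lie in two components, or the subtree joining them passes through some hyperedge at exactly two vertices. Set $\delta=0$. Moving a root in the first case, or changing the slope $z$ of that hyperedge in the second, translates one of the three points relative to the other two. So for almost all parameters the three points are not on a straight trajectory. A candidate is within $O(\delta)$ of one, which proves the claim for small $\delta$.

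\emph{Other candidates.} Let $\Upsilon$ count the candidates containing an interior vertex and an unplanted point. Those whose unplanted points come from $k-1$ distinct blocks contribute $\alpha\sum_v|K_v|+o(1)$ to $\varpi\E\Upsilon$. Otherwise the unplanted points come from $i$ blocks, $1\le i\le k-2$, and the candidate has two planted points or two points of one unplanted track. In the latter case that track, of shape $(z,\xi)$, passes within $O(\delta(1+|\xi|))$ of the interior vertex. Two points determine a candidate up to $O(\delta)$, so in both cases the expected count is $O((N\delta^d)^i)$. Moreover,
\[\varpi(N\delta^d)^i\le\big(\varpi(N\delta^d)^{k-2}\big)^{i/(k-2)}=O(N^{-1/(k-2)}).\]
Hence $\varpi\E\Upsilon\to\alpha\sum_v|K_v|$.

It remains to show $P_0=\E(1-\varpi)^\Upsilon\ge e^{-\varpi\E\Upsilon}$. Multiply the intensity $\Lambda$ of the relevant unplanted blocks by $\theta\in[0,1]$, and put $F(\theta)=\E_\theta(1-\varpi)^\Upsilon$. The increment $\Delta_w\Upsilon$ caused by adding a block $w$ is increasing in the configuration. By the derivative formula and the Harris inequality,
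\[-F'(\theta)=\int\E_\theta\big[(1-\varpi)^\Upsilon\big(1-(1-\varpi)^{\Delta_w\Upsilon}\big)\big]\Lambda(dw)\le\varpi F(\theta)\frac{d}{d\theta}\E_\theta\Upsilon.\]
Integrating from $F(0)=1$ finishes the proof.
\end{proof}

\subsection{On the recursion}

\begin{lem}\label{lem:bayes}
Let $v$ be a vertex of the tree at site $x$. Suppose its children carry observations, independent given their sites and states. Suppose the likelihood ratio $X\in[0,\infty]$ of each (taken against free) is distributed according to $\mu$ when the child is free. Form \eqref{eq:L} from all child edges of $v$. Then the likelihood ratio of $v$ is $1/L$, and has law $(T_\Gamma\mu)_x$ when $v$ is free. If $v$ is free, the best guess for its true edge maximizes $L_a$, and fails with probability $\err_\Gamma(\mu,x)$. The absence of a true edge counts as a failure.
\end{lem}

\begin{proof}
If $v$ is taken, its child edges with their observations form a Poisson process. If $v$ is free, one point is added with probability $1-m_x$. On $\{L_a<\infty\}$, the sub-probability law of this point has density $L_a$ with respect to the Poisson intensity. The set $\{L_a=\infty\}$ has intensity zero. By the Mecke formula, the absolutely continuous part of the free law has density $L$ with respect to the taken law, and $L_a$ is the part of this density on which $a$ is true. On the singular part, of mass $1-\E L$, the true edge is the only one with $L_a=\infty$. The claims follow.
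\end{proof}

Put $\hat\mu_x(\lambda)=\int\min(X,\lambda)\,\mu_x(dX)$. Write $\mu\preceq\mu'$ if $\hat\mu_x(\lambda)\le\hat\mu'_x(\lambda)$ for all $x$ and $\lambda>0$. Smaller profiles are more informative, and always $\mathbf 0\preceq\mu\preceq\mathbf 1$. Note that
\begin{equation}\label{eq:hat}
\widehat{(T_\Gamma\mu)}_x(\lambda)=\E\min(1,\lambda L).
\end{equation}

\begin{lem}\label{lem:mono}
Both $T_\Gamma\mu$ and $\err_\Gamma(\mu,x)$ are nondecreasing in $\mu$, nonincreasing in $\Gamma$, and nondecreasing in $\alpha$.
\end{lem}

\begin{proof}
Let $G$ be $\min(1,\lambda L)$ or $L-\max_aL_a$. It is concave and nondecreasing in $(L_a)$. As a function of one variable $X_{a,t'}$, it has the form $c+c'\min(X_{a,t'},c'')$ with $c',c''\ge0$. Replacing these variables one at a time proves the first claim.

If $\Gamma$ shrinks, leave the lost terms out of the maximum, and then replace their sum by its mean. Both steps increase $\E G$, and that mean is at most the increase of $m_x$.

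For $\alpha<\alpha'$, the terms at $\alpha$ arise from those at $\alpha'$ by keeping each with probability $\alpha/\alpha'$ and multiplying it by $\alpha'/\alpha$. Jensen's inequality concludes.
\end{proof}

For a window $\Gamma$, the profiles $T_\Gamma^r\mathbf 0$ therefore increase. They are supported in $[0,1/m]$, so they converge weakly at every site to a profile $\mu^\Gamma$. By dominated convergence, $T_\Gamma\mu^\Gamma=\mu^\Gamma$ and the errors converge too. Outside a bounded set of sites, $K_x$ is empty and $\mu_x^\Gamma$ is concentrated at $1$.

\subsection{Sliding the window}

\begin{lem}\label{lem:cont}
For every window $\Gamma$ and $\gamma\in(0,1)$ there is $\rho>0$ such that $(1-\gamma)\hat\mu^\Gamma_{(t,y)}\le\hat\mu^\Gamma_{(t,y+h)}$ for all $t$, $y$ and $|h|\le\rho$.
\end{lem}

\begin{proof}
Let $\Phi_x:(0,1)\to[0,1/m]$ be the quantile function of $\mu_x^\Gamma$. Build $L$ at $(t,y)$ and $L'$ at $(t,y+h)$ from the same Poisson process on $K$ and the same uniform variables. The density $g$ is bounded, and the numbers $1+\tau_t$ and $\tau_{t'}-\tau_t$ are nonzero. Changing variables in the integral over $z$ thus gives, uniformly in $y$,
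\[\E|L-L'|\le C|Q\triangle(Q+h)|+C\sum_{t'}\int_{\R^d}\int_0^1|\Phi_{(t',w+h)}(\omega)-\Phi_{(t',w)}(\omega)|\,d\omega\,dw=:\kappa(h).\]
Since $\Phi-1$ is integrable, $\kappa(h)\to0$ as $h\to0$. Now use \eqref{eq:hat} and the fixed-point equation. For $\lambda\ge1/m$, both transforms equal $1$. For $\lambda<1/m$, both are at least $\lambda m$, and they differ by at most $\lambda\kappa(h)$. It suffices that $\kappa(h)\le\gamma m$.
\end{proof}

Fix a ball $\mathcal B\subset\R^d$. Let $\mathsf F\mu$ equal $(1-\gamma)\mu+\gamma\mathbf 0$ at sites in $\mathcal B$, and $\mathbf 0$ elsewhere. This describes the disclosure of each state with probability $\gamma$ in $\mathcal B$, and of all states outside. Put
\[\nu^0=\mathsf F\mathbf 1,\qquad\nu^{j+1}=\mathsf F\,T_{\R^d\times K}\,\nu^j.\]
The next result says that this iteration overtakes the fixed point obtained from perfect information, in every translate $\Gamma+h=(Q+h)\times K$ of the window.

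\begin{prop}\label{prop:slide}
There is $r$ such that $\nu^r\preceq\mu^{\Gamma+h}$ for all $h\in\R^d$.
\end{prop}

\begin{proof}
If $|h|$ exceeds some $H$, then $\mu^{\Gamma+h}=\mathbf 1$ on $\mathcal B$, so $\nu^0\preceq\mu^{\Gamma+h}$. Suppose $\nu^j\preceq\mu^{\Gamma+h}$. By Lemmas \ref{lem:mono} and \ref{lem:cont}, for all $|h'-h|\le\rho$,
\[\hat\nu^{j+1}\le(1-\gamma)\,\widehat{T_{\Gamma+h}\mu^{\Gamma+h}}=(1-\gamma)\hat\mu^{\Gamma+h}\le\hat\mu^{\Gamma+h'}.\]
Any $r>H/\rho$ works.
\end{proof}

\section{Critical scale: Proof of Theorems \ref{thm:opt} and \ref{thm:main}(ii)}\label{sec:crit}

The algorithm has no access to disclosed labels. It creates them by adding simulated tracks to the data.

\begin{prop}\label{prop:alg}
Let $c>\|f_B\|_\infty$ and $\eps,\eta>0$. At the critical scale, a randomized polynomial-time estimator has $V_n\le cn\big(\ee(\alpha c^{k-1})+\eta\big)$ w.h.p.
\end{prop}

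\begin{proof}
Let $N=cn\eps^d$, so that \eqref{eq:reg} holds with limit $\alpha'=\alpha c^{k-1}$. At this parameter, choose $\Gamma=Q\times K$ and $y_0$ with $\err_\Gamma(\mu^\Gamma,(1,y_0))\le\ee(\alpha')+\eta/2$. Choose $\gamma>0$ with $c(1-\gamma)^k>(1+\gamma)\|f_B\|_\infty$.

Simulate $\mathsf S$ and mark each point independently with probability $\gamma$. By thinning, the tracks with no marked point contain a Poisson number, of mean $(1+\gamma)n$, of i.i.d.\ tracks of the Quarck model. W.h.p.\ there are at least $n$; replace $n$ of them by the data. The result has the law of the marked model $\mathsf S$.

Let $\mathcal B$ be a fixed ball that w.h.p.\ contains all data points. \emph{Flag} the marked points and the points outside $\mathcal B$. W.h.p.\ all flagged points are simulated, so their tracks are known. For a flagged point $v$ of a candidate $e$, set $X^j_{v\to e}=\infty$ if $e$ is its track, and $X^j_{v\to e}=0$ otherwise. For other points, set $X^0_{v\to e}=1$ and
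\[X^{j+1}_{v\to e}=\Big(m+\sum_{e'\ni v,\ e'\ne e}L^j_{e'\to v}\Big)^{-1},\qquad L^j_{e\to v}=\frac{p(a_e)}{\alpha'}\prod_{w\in e\setminus\{v\}}X^j_{w\to e},\]
with $0\cdot\infty=0$. Take $r$ from Proposition \ref{prop:slide}. For each data point $v$ of the first image, propose a candidate maximizing $L^r_{e\to v}$, breaking ties at random; abstain if it contains a simulated point. Only a bounded region has to be simulated, so the running time is polynomial.

By Lemmas \ref{lem:local} and \ref{lem:bayes}, the error probability of this rule at almost every position $y$ tends to $\err_{\R^d\times K}(\nu^r,(1,y))$. This is at most $\ee(\alpha')+\eta/2$, by Lemma \ref{lem:mono} and Proposition \ref{prop:slide} with $h=y-y_0$. By the Mecke formula and the two-root part of Lemma \ref{lem:local}, the number of errors at first-image points in $[0,1/\eps]^d$ has variance $o(N^2)$. Finally, $N\eps^{-d}=cn$, and w.h.p.\ all but $o(n)$ data points of the first image lie in this cube.
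\end{proof}

For the converse, let $N|Q|\mathcal R_\Gamma$ be the smallest expected error count in $\mathsf A_\Gamma$.

\begin{prop}\label{prop:window}
For every $\gamma\in(0,1)$ there is a window $\Gamma$ such that, under \eqref{eq:reg},
\[\liminf\mathcal R_\Gamma\ge(1-\gamma)\,\ee\big((1-\gamma)^{k-1}\alpha\big)-\gamma.\]
\end{prop}

\begin{proof}
\emph{Choice of the window.} Fix $\zeta>0$ with $\zeta+\sqrt{\zeta/(2\gamma)}\le\gamma$. Write $Nm^\delta_x$ for the intensity of singles in $\mathsf W_\Gamma$. Beyond a distance from $\partial Q$ that does not depend on $Q$, the function $m_x^\delta$ equals $1$ outside $Q$ and $1-\int_Kp_\delta$ inside. Let $h_{\rm b}$ be the binary entropy. Taking $K$ large and then $Q$ large, we get for small $\delta$
\[\int_Qm^\delta_{(1,y)}\,dy\le\zeta|Q|,\qquad\sum_t\int_{\R^d}h_{\rm b}(m^\delta_{(t,y)})\,dy\le\zeta|Q|.\]
Let $\mathcal Y$ be the observation in $\mathsf W_\Gamma$, and $\mathcal C$ the set of singles. Comparing the conditional law of $\mathcal C$ with independent Bernoulli$(m_x^\delta)$ labels gives $H(\mathcal C\mid\mathcal Y)\le\zeta N|Q|$.

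Let $\mathcal V$ be the set of first-image points in $Q$, and $M_v$ the block of $v$. We try to guess the track of each $v\in\mathcal V$, and a single always counts as an error. Given $\mathcal C$, this can be done with at most $N|Q|(\mathcal R_\Gamma+\zeta)$ expected errors.

\emph{Dispensing with $\mathcal C$.} This step follows \cite{EM}. Give the blocks independent uniform marks in $[0,1]$, and let $S_\theta$ be the set of $v\in\mathcal V$ whose block has mark at most $\theta$. Distinct points of $\mathcal V$ lie in distinct blocks, so $S_\theta$ is independent of the blocks given $\mathcal Y$. Russo's formula and the chain rule give
\[\int_0^\gamma\E\sum_{v\in\mathcal V}I\big(\mathcal C;M_v\mid M_{S_\theta\setminus\{v\}}\big)\,d\theta=\E\, I(\mathcal C;M_{S_\gamma})\le\zeta N|Q|,\]
where informations are computed given $\mathcal Y$ and the sets $S_\theta$. Fix $\theta\le\gamma$ at which the integrand is at most $\zeta N|Q|/\gamma$. By Pinsker's inequality, withholding $\mathcal C$ from an observer of $M_{S_\theta\setminus\{v\}}$ increases the error probability at $v$ by at most $\sqrt{I/2}$, where $I$ is the corresponding summand. By Cauchy--Schwarz, the expected number of errors without $\mathcal C$ is at most
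\[N|Q|\big(\mathcal R_\Gamma+\zeta+\sqrt{\zeta/(2\gamma)}\big)\le N|Q|(\mathcal R_\Gamma+\gamma).\]
Now disclose every block of mark at most $\gamma$, with its mark. The other blocks form a copy $\mathsf W'$ of $\mathsf W_\Gamma$ of intensity $(1-\gamma)N$. The disclosed blocks, and the edges meeting them, can be simulated from the observation of $\mathsf W'$. So the same bound holds for the optimal expected number of errors in $\mathsf W'$.

\emph{Comparison with the tree.} In $\mathsf W'$, the posterior law of the set of true edges is supported on families of disjoint edges. It is proportional to a product of one weight for each chosen edge, depending on its shape, and one weight for each uncovered point, depending on its site. Suppose the depth-$(r+1)$ neighbourhood of $v$ is a tree, and disclose the states of its leaves. The weight then factorizes between the neighbourhood and its complement. The best guess at $v$ is therefore a function of the neighbourhood and of these states.

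By Lemmas \ref{lem:local} and \ref{lem:bayes}, any such function errs at position $y$ with probability at least $\err_\Gamma(T_\Gamma^r\mathbf 0,(1,y))-o(1)$, computed at parameter $(1-\gamma)^{k-1}\alpha$. Integrate over $Q$ with the Mecke formula and Fatou's lemma, then let $r\to\infty$. The expected number of errors in $\mathsf W'$ is at least $(1-\gamma)N|Q|\,\big(\ee((1-\gamma)^{k-1}\alpha)-o(1)\big)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:opt} and \ref{thm:main}(ii)]
Let $C\subseteq[0,1]^d$ be a closed cube, let $0<c<\min_Cf_B$, and put $N=cn\eps^d$. Up to an event of vanishing probability, the $n$ tracks can be produced by taking a Poisson number of them, of mean $nc/\min_Cf_B<n$, and completing with independent tracks. The Poisson part is the superposition of the tracks of $\mathsf S$ with $B_i\in C/\eps$ and of an independent process.

Given a window $\Gamma$, pack $\Lambda_\eps$ disjoint translates of $Q$ into $C/\eps$, at a large fixed distance from its boundary, with $\Lambda_\eps|Q|\eps^d\to|C|$ as $\eps\to0$. W.h.p.\ all tracks of $\mathsf S$ in the translated windows have $B_i\in C/\eps$. The model thus contains $\Lambda_\eps$ disjoint copies of $\mathsf A_\Gamma$. From the images of any one copy, all other tracks can be simulated. So every estimator yields an estimator for each copy, and
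\begin{equation}\label{eq:embed}
\E V_n\ge\Lambda_\eps N|Q|\mathcal R_\Gamma-o(n).
\end{equation}
Proposition \ref{prop:window}, with $\gamma\to0$, gives
\[\liminf_{\eps\to0}\liminf_{n\to\infty}\inf_{\rm estimators}\E V_n/n\ \ge\ c\,|C|\lim_{\alpha'\uparrow\alpha c^{k-1}}\ee(\alpha').\]
If $\alpha\|f_B\|_\infty^{k-1}>\alpha_c$, continuity of $f_B$ lets us choose $C$ and $c$ with $\alpha c^{k-1}>\alpha_c$. This proves Theorem \ref{thm:main}(ii). For Theorem \ref{thm:opt}, take $C=[0,1]^d$ and $c\uparrow1$ here, and $c\downarrow1$ in Proposition \ref{prop:alg}.
\end{proof}

\section{Below the threshold: Proof of Theorem \ref{thm:main}(i)}\label{sec:poisson}

We return to the original coordinates. Constants may depend on $\eps$ and the other fixed parameters. Thus $\sigma^D\asymp n^{1-k}$ and $n\sigma^d\asymp n^{-1/(k-2)}$.

\subsection{Sparsity of the false tuples}

Fix a box $\mathcal L\subset\R^{2d}$ containing the support of $(B_1,Z_1)$. A tuple is \emph{$R$-straight} if some $(b,z)\in\mathcal L$ satisfies $|y_t-b-\eps\tau_tz|_\infty\le R\sigma$ for all $t$. It is \emph{proper} if its points belong to $k$ distinct tracks.

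\begin{lem}\label{lem:sparse}
There is $A$ such that w.h.p., for every power of two $R\in[2,\log^3n]$, every family of $q$ disjoint proper $R$-straight tuples which touches $s\le nR^{-A}$ tracks has $s\ge(k-\frac54)q$.
\end{lem}

\begin{proof}
To a family associate the simple bipartite graph joining each tuple to the $k$ tracks it touches. The links at any node correspond to distinct images. The \emph{core} is the maximal subgraph of minimum degree at least $3$. The \emph{excess} is $X=(k-1)q-s$.

\emph{Reduction to an empty core.} Suppose a nonempty core has $q'$ tuples, $s'$ tracks and $E'$ links. Let $j\ge3$ be the least core degree of a tuple. Then $q'\ge3$, $E'\ge3s'$ and $E'\ge jq'$. These tuples touch at most $s'+kq'-E'\le(k-2)q'$ tracks, so they violate the desired inequality.

Take an inclusion-minimal violating family, with $q_0$ tuples. Its excess exceeds $q_0/4$, and its proper subfamilies have empty cores. If its own core is nonempty, then $q'=q_0$, and we delete a tuple of core degree $j$. The remaining family has excess at least
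\[E'-s'-j-q_0+1\ge\big(\tfrac23j-1\big)q_0-j+1\ge j-2\ge1.\]
The deletion lowers the excess by at most $k-1$. In either case we obtain a family with empty core, $X\ge1$ and $q\le4kX$. Hence $q\le s\le4k^2X$.

\emph{Probability of such a family.} Fix it as a family of indices, and condition on the noises. Give each of its tuples an independent line $(b,z)$, uniform in a slightly enlarged box. If the tuple is $R$-straight, its line passes within $2R\sigma$ of all its points with probability at least $c(R\sigma)^{2d}$.

On the other hand, the core is empty, so the nodes can be ordered with at most two earlier neighbours each. Every node carries an independent line with a bounded, compactly supported density. Constraining such a line at $i\le2$ distinct times, each to precision $2R\sigma$, has probability at most $(CR\sigma)^{di}$. All $kq$ incidences therefore hold with probability at most $(CR\sigma)^{dkq}$. Dividing, all $q$ tuples are $R$-straight with probability at most $C^q(R\sigma)^{Dq}$.

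There are at most $\binom nss^{kq}/q!\le e^{2s}(n/s)^ss^{(k-1)q}$ families with given $s$ and $q$. For $A$ large, the expected number of reduced families is thus at most
\[(CR^D)^s(s/n)^X\le\big(CR^{D-A/(8k^2)}\big)^s(s/n)^{1/2}\le2^{-s}(s/n)^{1/2}.\]
The sum over $q\le s$, over $s$ and over $R$ tends to $0$.
\end{proof}

\subsection{Local search}

We use the theorem of Hurkens--Schrijver \cite{HS}: for every $\lambda>k/2$ there is $\ell$ with the following property. Suppose a packing $\hat M$ (a collection of disjoint sets) from a family of $k$-element sets cannot be enlarged by adding at most $\ell$ sets and removing fewer. Then every packing from the family has at most $\lambda|\hat M|$ members.

Fix $\ell$ for $\lambda=k-\frac43$. \emph{Local search} performs such enlargements until none is possible, which takes polynomial time. If the initial packing misses $s$ tracks, there are at most $s$ steps, so the final one misses at most $\ell s$.

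Work on the event of Lemma \ref{lem:sparse}. Let $\hat M$ be locally optimal in a family of $R$-straight tuples that contains all but $u$ tracks. Suppose it misses $s\le nR^{-A}$ tracks and contains $\iota$ improper false tuples. Its false tuples use only points of missed tracks. Apply \cite{HS} to the subfamily formed by these false tuples and the available missed tracks. With Lemma \ref{lem:sparse}, this gives
\begin{equation}\label{eq:ls}
s-u\le\Big(k-\frac43\Big)\Big(\frac s{k-5/4}+\iota\Big),\qquad\text{hence}\qquad s\le C_k(u+\iota).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Call two points of one image \emph{close} if they are within $\sigma\log^2n$, and \emph{near} if they are within $\sigma\log^3n$. They are \emph{twins} if each is the only point close to the other. Join two tracks once for each near pair that they form. Call a track \emph{bad} if its component in this multigraph has at least two edges. The number $b_n$ of bad tracks satisfies
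\[\E b_n=O(n^3\sigma^{2d}\log^{6d}n)=o(n^2\sigma^d).\]
Fix a large power of two $R_0$. By the Markov and Hoeffding inequalities, w.h.p.\ the following hold: all noise coordinates are at most $\log n$ in absolute value; at most $n^{1-1/k}$ points belong to close pairs; and, for every power of two $R\in[R_0,2\log n]$, at most $nR^{-A-1}$ tracks fail to be $R$-straight.

\emph{Step 1: increasing the tolerance.} Apply Proposition \ref{prop:alg} with $\alpha c^{k-1}<\alpha_c$ and $\eta$ small. Discard the proposals that overlap another one or are not $R_0$-straight. W.h.p.\ the resulting packing misses at most $2nR_0^{-A-1}$ tracks. Run local search among the $R$-straight tuples for $R=R_0,2R_0,\dots,R_*$, where $R_*\in[\log n,2\log n)$.

An improper false $R$-straight tuple shares two points with a track. It stays within $C\sigma\log n$ of that track, so it contains a point of a close pair. Thus $\iota\le n^{1-1/k}$. By \eqref{eq:ls}, stage $R$ ends with at most $2C_knR^{-A-1}$ missed tracks. For $R_0$ large, $\ell$ times this number is at most $n(2R)^{-A}$, so \eqref{eq:ls} applies at the next stage too. At the last stage $u=0$, and at most $C_kn^{1-1/k}$ tracks are missed.

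\emph{Step 2: recovery up to twins.} Let $\mathcal G$ be the group generated by the exchanges of twins. Run local search among the images under $\mathcal G$ of the $R_*$-straight tuples, and call the result $\hat M$. These tuples are $2\log^2n$-straight. For the analysis, let $M'$ be an element of the orbit $\mathcal G\hat M$ containing the most tracks. It is locally optimal too.

Suppose a false tuple $e\in M'$ shares two points with a track $i$ that is not bad. Every point of $e$ is equal or near to the corresponding point of $i$. So $e$ arises from $i$ by replacing one point $v$ by a near point $v'$, and this is the only near pair involving a point of $e$ or $i$. If $v,v'$ were not twins, then $\mathcal G$ would fix $e$, so $e$ would be $R_*$-straight. But then $|v-v'|\le C\sigma\log n$, and they would be twins after all. Exchanging them adds the track $i$ to $M'$ and destroys no track, contradicting the choice of $M'$.

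Hence $\iota\le kb_n$ for $M'$. By \eqref{eq:ls}, $M'$ misses $O(b_n)$ tracks.

\emph{Step 3: deciding between twins.} For each twin pair covered by $\hat M$ in turn, exchange its points if this lowers the sum of $|\xi|^2$ over the two tuples. Output the result. Let $P_n$ count the triples $(i,j,t)$, $i<j$, for which exchanging $Y_{i,t}$ and $Y_{j,t}$ lowers $|\xi_i|^2+|\xi_j|^2$, where $\xi_i$ is the residual $\xi$ of track $i$. With $\Delta=(Y_{j,t}-Y_{i,t})/\sigma$, the exchange adds $u_t\otimes\Delta$ to $\xi_i$ and subtracts it from $\xi_j$. So the triple is counted exactly when
\[|u_t|\,|\Delta|^2<\langle\Delta,G\rangle,\]
where $G\sim\mathcal N(0,2I_d)$ is a linear function of the noises. This says that $\Delta$ lies in a ball of diameter $|G|/|u_t|$ with $0$ on its boundary. In particular the two points are close, and are twins unless their tracks are bad. By Step 2, w.h.p.
\[V_n=2P_n+O(b_n).\]

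The difference of the two noiseless positions has a bounded continuous density, equal to $\|f_t\|_2^2$ at $0$. Dominated convergence gives $\E P_n\sim\mathfrak c_\eps n^2\sigma^d$. Each triple is independent of all triples on other tracks. Two distinct triples sharing a track are both counted with probability $O(\sigma^{2d})$, and there are $O(n^3)$ such pairs. For $k\ge4$ we have $\E P_n\to\infty$, and Chebyshev's inequality concludes. For $k=3$, the Chen--Stein bound \cite{AGG} puts $P_n$ within total variation $O(n^3\sigma^{2d})=o(1)$ of a Poisson variable with the same mean. In that case $b_n=0$ w.h.p.\ and $n^2\sigma^d\to\alpha/(J\eps^d)$.

\emph{Optimality.} Disclose the $\mathcal G$-orbit of the true assignment. Consider a twin pair whose two tuples contain no other twin. Its two configurations are conditionally independent of the rest. So the likelier one is chosen both by the rule minimizing $\E V_n$ and by the rule maximizing $\P(V_n=0)$.

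The density of a track is proportional to $\psi(\xi)$ times the density of its least-squares line. The latter is $f_B\otimes g$ smoothed by a Gaussian of scale $\asymp\sigma$. Given that a triple is counted by $P_n$, each of its two lines has a density bounded by a constant times $f_B\otimes g$, and the exchange moves the fitted lines by $O_\P(\sigma)$. By the Lebesgue differentiation theorem, the factors coming from the lines change by a ratio tending to $1$ in probability. The ratio of the Gaussian factors converges in law to a variable that is almost surely larger than $1$. So, apart from an expected number $o(n^2\sigma^d)$, the triples counted by $P_n$ are twin pairs as above whose wrong configuration is the likelier one. Each costs two errors, which proves both lower bounds.
\end{proof}

\section{Location of the threshold: Proof of Proposition \ref{prop:loc}}\label{sec:loc}

\subsection{Upper bound}

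Let $\alpha<\alpha_c$ and fix a window. Apply Proposition \ref{prop:alg} and \eqref{eq:embed} with $f_B\equiv1$, a parameter in $(\alpha,\alpha_c)$ and one small $\eps$. We get $\mathcal R_\Gamma\to0$ along a sequence satisfying \eqref{eq:reg} with $\varpi=1$.

In $\mathsf A_\Gamma$, the expected number of candidates meeting exactly $i$ tracks is $O(N)$ for $i=k$, and $O(N(N\delta^d)^{i-1})=O(N)$ for $i<k$. The truth values of all but $o(N)$ of them, in expectation, can be guessed. By concavity of $h_{\rm b}$, the set $M$ of tracks has $H(M\mid\mathcal Y)=o(N)$.

Tracks have Lebesgue intensity $\lambda(e)=N^kp_\delta(a)/\alpha_N$ on $\Gamma$, of total mass $\Lambda=N|Q|\int_Kp_\delta$. The images have Janossy density $e^{-\Lambda}\mathcal Z$, where $\mathcal Z$ is the sum of $\prod_e\lambda(e)$ over perfect matchings of the points. All points lie in a neighbourhood $Q^+$ of $Q$, of width independent of $Q$. The relative entropy with respect to $k$ independent Poisson processes of intensity $N$ on $Q^+$ is nonnegative, so $\E\log\mathcal Z\ge\Lambda-kN|Q^+|+k\Lambda\log N$. Therefore
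\[H(M\mid\mathcal Y)=\E\log\mathcal Z-\int\lambda\log\lambda\ge\Lambda(1+\log\alpha_N)-kN|Q^+|-N|Q|\int_Kp_\delta\log p_\delta.\]
Divide by $N|Q|$ and let $N$, then $Q$, then $K$ grow. This yields $\log\alpha\le k-1-h(p)$.

\subsection{Lower bound}

Proposition \ref{prop:window} allows $\varpi<1$. We may therefore use a diluted model, where false edges are independent given the points, and apply Gallager's bounding method \cite{Gal}. Put $\beta=j/(j+1)$ and suppose $\log\alpha<k-1-j-h_\beta(p)$. Fix a window and a small $\delta$, and put $I=\int_Kp_\delta^\beta$. Then
\begin{equation}\label{eq:gal}
(\alpha Ie^{1-k})^{1/j}\,eI<1.
\end{equation}
Let $N\to\infty$ with $\varpi$ chosen so that $\alpha_N=\alpha$. Give a candidate $f$ the weight $w(f)=p_\delta(a_f)^\beta$, and other tuples weight $0$. In $\mathsf A_\Gamma$, select the perfect matching of edges with the largest product of weights. Given the tracks, the probability that it misses exactly a set $S$ of $s$ tracks is at most
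\begin{equation}\label{eq:markov}
\Big(\varpi^s\,\mathcal Z_S\prod_{f\in S}w(f)^{-1}\Big)^{1/j},
\end{equation}
where $\mathcal Z_S$ is the total weight of the perfect matchings of the points of $S$. This follows from Markov's inequality and $\min(1,x)\le x^{1/j}$.

Fix $\eta>0$, and cut space into cubic cells of a small volume $v$. Let $\bar w$ be the supremum of $w$ on a product of $k$ cells. For small $v$, the sum of $\bar w$ with one cell fixed is at most $(1+\eta)J\delta^DIv^{1-k}$. W.h.p., for each image and cell, the tracks through that cell number at most $(1+\eta)Nv$, and the sum of $w^{-1/j}$ over them is at most $(1+\eta)NvI$. The second bound uses $1-\beta/j=\beta$.

Let $n_{t,c}=Nv\theta_{t,c}$ be the number of points of $S$ in cell $c$ of image $t$. For a tuple with cells $c_1,\dots,c_k$, put $\Theta=\prod_t\theta_{t,c_t}^{1/k}$, so that $\Theta\le\frac1k\sum_t\theta_{t,c_t}$. Order the tuples of a matching and count according to their cells:
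\[\mathcal Z_S\le\frac{\prod n_{t,c}!}{s!}\prod\theta_{t,c}^{-n_{t,c}/k}\Big(\sum_{c_1,\dots,c_k}\bar w\,\Theta\Big)^s,\qquad\sum_{c_1,\dots,c_k}\bar w\,\Theta\le\frac{(1+\eta)J\delta^DI\,s}{Nv^k}.\]
Stirling's formula gives
\[\varpi^s\mathcal Z_S\le N^{O(1)}\big((1+\eta)\alpha Ie^{1-k}\big)^s\prod_{f\in S}\Theta(f)^{k-1}.\]
Since $j\le k-1$ and $\Theta\le1+\eta$, we have $\Theta^{(k-1)/j}\le(1+\eta)^k\Theta$. For the sets $S$ with given counts $(n_{t,c})$,
\[\sum_S\prod_{f\in S}\Theta(f)w(f)^{-1/j}\le\frac1{s!}\Big(\sum_{f\text{ track}}\Theta(f)w(f)^{-1/j}\Big)^s\le\frac{((1+\eta)Is)^s}{s!}\le((1+\eta)eI)^s.\]
There are $N^{O(1)}$ possible counts. By \eqref{eq:gal}, for small $\eta$ the sum of \eqref{eq:markov} over $|S|=s$ is at most $N^{O(1)}e^{-cs}$ with $c>0$. So w.h.p.\ only $O(\log N)$ tracks are missed, and $\mathcal R_\Gamma\to0$.

This remains true if $\delta\to0$ slowly enough. Proposition \ref{prop:window}, with $\gamma\to0$, shows that $\ee$ vanishes below $\alpha$, so $\alpha_c\ge\alpha$. For the asymptotics take $j=\sqrt k$, and use
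\[h_\beta(p)-h(p)=O(1)+\tfrac D2\big((j+1)\log(1+1/j)-1\big)\le O(1)+D/(2j).\]

\subsection{Failure without a border}

The lower tail of the $\chi^2_D$ law gives $|\xi|^2\ge D-2\sqrt{D\log(4k)}$ with probability at least $1-\frac1{4k}$. So, for $C$ large, the assumption on $\alpha$ ensures that the shapes with $p(a)>\alpha/(44k^4)$ have $p$-mass at most $\frac1{4k}$.

Suppose a profile satisfies $\E[X;X\le\frac k{k-1}]\ge1-\frac1{4k^2}$ at all sites, as $\mathbf 1$ does. In \eqref{eq:L}, keep only the terms with $p(a)\le\alpha/(44k^4)$ and all $X_{a,t'}\le\frac k{k-1}$, and call the result $L'\le L$. Each kept term is at most $e/(44k^4)\le\frac1{16k^4}$. Thus $\E L'\ge1-\frac1{2k}$ and $\operatorname{Var}L'\le\frac1{16k^4}$. Chebyshev's inequality gives $\P(L\ge1-\frac1k)\ge1-\frac1{4k^2}$, which is the same assumption for the next profile. At each step the error is at least $\E L'-\frac1{16k^4}\ge1-\frac1k$.\hfill$\square$

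\section{Discussion}

For $d=1$ and three images, the scale $n^{-2}$ and the Poissonian limit of \cite{DLMS} reappear, but the scale now constrains the measurement noise and not the parallax. The $L^2$ norms of the densities still govern the number of swaps. The $L^\infty$ norm of $f_B$ governs a second, collective transition, beyond which a positive fraction of the objects is lost when the parallax is small.

Our results do not bear on the conjectured hardness of the mean-field problem, which has no border. We let $n\to\infty$ before $\eps\to0$. For fixed $\eps$ a hard phase may remain, but Theorem \ref{thm:main} shows that its width in $\alpha$ vanishes with $\eps$. The number of rounds of belief propagation is independent of $n$, but we give no explicit bound on it. Missed detections, spatially correlated heights and sequences $\eps_n\to0$ are not treated here.

\begin{thebibliography}{CKKVZ}\small
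\bibitem[AGG]{AGG} R. Arratia, L. Goldstein, L. Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17 (1989).
\bibitem[ATSZ]{ATSZ} U. Adomaityte, A. Toshniwal, G. Sicuro, L. Zdeborov\'a. Planted matching problems on random hypergraphs. arXiv:2209.03423.
\bibitem[BN]{BN} H. Berestycki, L. Nirenberg. On the method of moving planes and the sliding method. \emph{Bol. Soc. Brasil. Mat.} 22 (1991).
\bibitem[CKKVZ]{CKKVZ} M. Chertkov, L. Kroc, F. Krzakala, M. Vergassola, L. Zdeborov\'a. Inference in particle tracking experiments by passing messages between images. \emph{PNAS} 107 (2010).
\bibitem[DLMS]{DLMS} M. D'Achille, J. Levillain, P. Moyal, A. Schlather. The Poissonian limit of a model inspired by the one-dimensional ERAP, and its application to satellite data. arXiv:2611.33038.
\bibitem[EM]{EM} A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.
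\bibitem[FWY]{FWY} Z. Fan, T. L. H. Wee, K. Y. Yang. Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit. arXiv:2603.08542.
\bibitem[Gal]{Gal} R. G. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory} 11 (1965).
\bibitem[HS]{HS} C. A. J. Hurkens, A. Schrijver. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. \emph{SIAM J. Discrete Math.} 2 (1989).
\bibitem[KNW]{KNW} D. Kunisky, J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567.
\bibitem[KRU]{KRU} S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Trans. Inform. Theory} 57 (2011).
\bibitem[KYMP]{KYMP} S. Kumar, A. J. Young, N. Macris, H. D. Pfister. Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels. arXiv:1309.7543.
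\bibitem[LP]{LP} G. Last, M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[SO]{SO} L. R. Schwengber, R. I. Oliveira. Geometric planted matchings beyond the Gaussian model. arXiv:2403.17469.
\bibitem[VY]{VY} L. Villani, D. Yang. Planted matchings in random hypergraphs. arXiv:2612.05323.
\bibitem[WYFM]{WYFM} T. L. H. Wee, K. Y. Yang, Z. Fan, C. Mao. Geometric planted matchings in high dimensions: The power of multiple views. arXiv:2607.09026.
\bibitem[YJNP]{YJNP} A. Yedla, Y.-Y. Jian, P. S. Nguyen, H. D. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. arXiv:1309.7910.
\end{thebibliography}

\end{document}
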